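# THE MINIMAX COST OF ESTIMATING A FAILURE PROBABILITY IN MONOTONIC SETTINGS WITH INDEPENDENT INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotonic computer model has $d$ independent random inputs with known distributions, and fails with probability at least $p$. This article determines, up to a factor polynomial in $d$ and $\log(1/p)$, how many runs the best randomized sequential design needs in the worst case to estimate this probability with a fixed relative error. The input distributions are arbitrary (continuous, discrete or mixed, identical or not), and no regularity is required of the model. The answer is a two-parameter variational formula in the marginals. For continuous inputs it equals $(\tau/(1+\log\tau))^d$, where $\tau>1$ solves $\tau-1-\log\tau=\log(1/p)/d$; for instance, the cost is then $p^{-0.382\ldots+o(1)}$ when $d\sim\log(1/p)$. The upper bound is attained by a single splitting algorithm, which uses only the sign of the output. Its variance is controlled, without any mixing assumption, by a hypercontractive inequality for one Gibbs sweep with killing. The lower bound is obtained by hiding a random box behind a level set of a likelihood ratio.

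*Keywords:* computer model; monotonicity; structural reliability; rare event probability; minimax cost; splitting; hypercontractivity

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60K10; 65Y20; 60E15

## 1. Introduction

Many safety studies require the probability that a deterministic computer model $g$, fed with a random vector $\mathbf X\in\mathbb R^d$, returns a value $g(\mathbf X)\le0$. When this probability is of order $p$, crude Monte Carlo needs about $1/p$ runs of $g$, which is rarely affordable. For an arbitrary black box nothing better can be guaranteed. Methods with guarantees therefore rely on structure, such as a Lipschitz bound [5] or monotonicity; see [10] for a review.

When $g$ is monotonic, each run classifies a whole orthant of inputs. De Rocquigny [13] and Bousquet [9] derived deterministic bounds and accelerated estimators from this fact, and Arief et al. [2] used it to certify upper bounds obtained by importance sampling. Bousquet, Klein and Moutoussamy [11] set out the goal of estimating the probability with as few runs as possible. They proved the consistency of static and sequential designs, rates for static designs, and an exponential rate for a sequential design in dimension one. In their experiment the advantage of sequential sampling has almost disappeared in dimension ten, and they left open the analysis of more elaborate designs in several dimensions. This raises a basic question. For given $d$ and $p$, how many runs does the best possible design need?

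Existing complexity results address other regimes. Papageorgiou [16] found the optimal rates for integrating monotonic functions with an absolute error in fixed dimension. Hinrichs, Novak and Woźniakowski [14] showed that deterministic methods need exponentially many runs in $d$. The closest lower bound is due to Rubinfeld and Vasilyan [17, Theorem 3], and concerns uniform binary inputs and probabilities that are negative powers of $d$. On the algorithmic side, splitting methods for monotonic events perform well in practice [4, 8]. To our knowledge, they have no matching worst-case analysis. General bounds for particle methods, such as those of Schweizer [18], assume mixing properties which an unknown failure set need not have.

This article answers the question for every law with independent coordinates, at fixed relative accuracy and up to a factor polynomial in $d$ and $\log(1/p)$. The exponent of the optimal cost is thus identified exactly whenever that cost is superpolynomial. Both bounds are governed by the same quantity: the probability of failure after each marginal distribution function has been raised to a power $t\in(0,1)$, divided by the $t$-th power of the original probability.

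Section 2 gives the definitions, and Section 3 states the main theorem and the construction behind its lower bound. The algorithm is presented in Section 4. Section 5 evaluates the cost for continuous inputs, which is the setting of [11], and for systems of highly reliable components. Limitations are discussed in Section 6. All proofs are gathered in Section 7.

## 2. Framework

Throughout, $0<p\le1/10$, $L=\log(1/p)$ and $0<\varepsilon\le1/4$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Definition 1.** Write $\mathbf x\preceq\mathbf y$ if $x_i\le y_i$ for all $i$. A *model* is a Borel function $g:\mathbb R^d\to\mathbb R$ such that $\mathbf x\preceq\mathbf y$ implies $g(\mathbf x)\le g(\mathbf y)$. A Borel set $A$ is a *lower set* if $\mathbf x\preceq\mathbf y\in A$ implies $\mathbf x\in A$. A *box* is a product of lower subsets of $\mathbb R$.

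**Assumption 1.** *The inputs $X_1,\dots,X_d$ are independent, with known distribution functions $F_1,\dots,F_d$.*

Let $\nu=\nu_1\otimes\dots\otimes\nu_d$ be the law of $\mathbf X$, and let $P_g=\nu(g\le0)$ be the failure probability. Every lower set $A$ is the failure set of a model, namely $1-\mathbf 1_A$.

An algorithm calls $g$ at points which may depend on the previous outputs and on auxiliary randomness. It then returns a number $\widehat P$. Only the calls to $g$ are counted.

**Definition 2.** The *minimax cost* $N(\nu,p,\varepsilon)$ is the least integer $n\ge1$ for which some algorithm making at most $n$ calls satisfies
$$\mathbb P\big(|\widehat P-P_g|\le\varepsilon P_g\big)\ge3/4\quad\text{for every model } g \text{ with } P_g\ge p .$$

Crude Monte Carlo gives $N(\nu,p,\varepsilon)\le\lceil4/(\varepsilon^2p)\rceil$.

For $0<t\le1$, let $\nu_i^{(t)}$ be the law with distribution function $F_i^t$, and let $\nu^{(t)}$ be the product of these laws. Decreasing $t$ pushes all inputs towards failure. Every box $H$ satisfies $\nu^{(t)}(H)=\nu(H)^t$. The density of $\nu_i^{(t)}$ with respect to $\nu_i$ is
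$$\varphi_{i,t}(x)=\begin{cases}\dfrac{F_i(x)^t-F_i(x-)^t}{F_i(x)-F_i(x-)}&\text{if } x \text{ is an atom of }\nu_i,\\[2mm] tF_i(x)^{t-1}&\text{otherwise.}\end{cases}$$
This is a nonincreasing function from $\mathbb R$ to $[t,+\infty]$. If $Q_i$ is the quantile function of $F_i$ and $U$ is uniform on $(0,1)$, then
$$\varphi_{i,t}(Q_i(U))=\mathbb E\big[tU^{t-1}\mid Q_i(U)\big].\tag{1}$$

**Definition 3.** Set
$$D(t,r)=p^{\,1-t-1/r}\prod_{i=1}^d\|\varphi_{i,t}\|_{L^r(\nu_i)},\qquad M(\nu,p)=\sup_{0<t<1}\ \inf_{1\le r\le 1/(1-t)}D(t,r).$$
For a model with $P_g>0$, set
$$R(g)=\sup_{0<t\le1}\frac{\nu^{(t)}(g\le0)}{P_g^{\,t}}.$$

Since $D\ge1$ on the stated range and $D(t,1)=p^{-t}$, one has $1\le M(\nu,p)\le1/p$.

**Proposition 1.** *If $P_g\ge p$, then $R(g)\le M(\nu,p)$.*

**Remark 1.** The inequality $\nu^{(t)}(g\le0)\ge P_g^{\,t}$ is classical in reliability. It underlies the theorem of Birnbaum, Esary and Marshall [6] on increasing failure rate averages. The number $R(g)$ measures how far this inequality is from an equality.

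## 3. Complexity results

### 3.1. The minimax cost

**Theorem 1.** *Under Assumption 1, for all $d\ge1$, $0<p\le1/10$ and $0<\varepsilon\le1/4$,*
$$\frac{c}{d^2L^2}\,M(\nu,p)\ \le\ N(\nu,p,\varepsilon)\ \le\ \frac{C\,d\,(L\log L)^2}{\varepsilon^2}\,M(\nu,p).$$
*The upper bound is achieved by an algorithm which only observes whether $g(\mathbf x)\le0$.*

The constants do not depend on the marginals. An optimization over all sequential designs and all monotonic models is thus reduced to one-dimensional integrals and an optimization over two real numbers.

### 3.2. Least favourable models

The lower bound comes from a failure mode which carries a large part of the probability, but which no call is likely to reveal.

**Proposition 2.** *Let $1/L<t<1$. There exist $r\in(1,1/(1-t))$, $v\in[p,1]$, a lower set $B$ with $\nu(B)\le v/20$, and a random box $H$ with $v\le\nu(H)\le1.05\,v$, such that*
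$$\mathbb P(\mathbf x\in H)\le\frac{Cd^2L^2}{D(t,r)}\qquad\text{for every }\mathbf x\in\mathbb R^d\setminus B.$$

If the failure set contains $B$, a call inside $B$ says nothing about $H$, while a call outside $B$ rarely meets $H$. Masking the informative points in this way is a standard device, used for instance in [17]. The issue is to find the optimal pair $(B,H)$ for an arbitrary product law.

Here $B$ is a level set of $\Phi=d\nu^{(t)}/d\nu$. The function $\Phi^{r-1}$, which gives equality in Hölder's inequality, is a product of nonincreasing functions. It is therefore a mixture of indicators of boxes, and this mixture provides the law of $H$.

**Remark 2.** For uniform inputs, $B$ has the form $\{x_1\cdots x_d<\text{const}\}$ inside the cube. This is the toy example of [11, Section 5.2.2]. Before a final conditioning, the negative logarithms of the sides of $H$ are independent, each being a mixture of an atom at zero and an exponential law. The same mixture achieves the capacity of the additive exponential noise channel [1].

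## 4. Sequential sampling by splitting

### 4.1. A Gibbs sweep with killing

The algorithm works in the unit cube, with the lower set
$$A=\{\mathbf u\in(0,1)^d:\ g(Q_1(u_1),\dots,Q_d(u_d))\le0\}.$$
Testing whether $\mathbf u\in A$ costs one call. Let $\lambda_t$ be the law on $(0,1)$ with distribution function $u^t$, and let $\mu_t=\lambda_t^{\otimes d}$. Then $\mu_t(A)=\nu^{(t)}(g\le0)$.

Denote by $\mathbf u^{i,y}$ the point $\mathbf u$ with its $i$-th coordinate replaced by $y$. For $\mathbf u\in A$, the section $J_i(\mathbf u)=\{y:\mathbf u^{i,y}\in A\}$ is an interval with endpoints $0$ and $a_i(\mathbf u)\in(0,1]$.

Let $0<t<s\le1$. A *sweep from $t$ to $s$* applies the following move to a particle $\mathbf u\in A$, successively for $i=1,\dots,d$.

1. Draw $V\sim\lambda_{s-t}$. If $V\notin J_i(\mathbf u)$, kill the particle.
2. Otherwise, replace $u_i$ by a fresh draw from $\lambda_s$ conditioned on $J_i(\mathbf u)$.

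The particle survives the move with probability $a_i(\mathbf u)^{s-t}$. The operator of the move is therefore
$$T_ih(\mathbf u)=a_i(\mathbf u)^{-t}\int_{J_i(\mathbf u)}h(\mathbf u^{i,y})\,\lambda_s(dy)\quad\text{for }\mathbf u\in A,$$
with $T_ih=0$ outside $A$. The operator of the sweep is $S=T_1\cdots T_d$.

**Proposition 3.** *Let $h$ be a bounded Borel function.*

(1) *$\mu_t(Sh)=\mu_s(\mathbf 1_Ah)$.*

(2) *If $1\le r\le q<\infty$ and $t(1-1/q)=s(1-1/r)$, then $\|Sh\|_{L^q(\mu_t)}\le\|h\|_{L^r(\mu_s)}$.*

(3) *If $s-t=1/K$, a sweep can be simulated exactly with at most $Cd\log(2K)$ calls on average, from any starting point in $A$.*

**Remark 3.** The constant in (2) is $1$ for every lower set and every dimension, even when the Gibbs sampler on $A$ mixes exponentially slowly. The proof uses the tensorization argument of Bonami [7] and Beckner [3], which remains valid although each $T_i$ depends on all the other coordinates. A related inequality, for monotonic functionals and the Poisson Ornstein–Uhlenbeck semigroup, is due to Nourdin, Peccati and Yang [15]. Norm estimates of this type were used for particle methods in [18], under assumptions on the kernels.

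### 4.2. The estimator

Fix an integer $K\ge1$ and put $t_k=k/K$. A *tree of depth $K$* consists of populations $G_1,\dots,G_K$ of particles, built as follows.

1. Draw two independent points from $\mu_{t_1}$. Those lying in $A$ form $G_1$.
2. For $k=2,\dots,K$, replace each particle of $G_{k-1}$ by two copies. Apply to each copy an independent sweep from $t_{k-1}$ to $t_k$. The survivors form $G_k$.

This scheme belongs to the family of splitting methods and sequential Monte Carlo samplers [4, 8, 12].

**Proposition 4.** *Assume $P_g>0$ and let $m=2^KP_g$. Then*
$$\mathbb E|G_K|=m,\qquad \operatorname{Var}|G_K|\le\sum_{k=1}^Km^{2-k/K}\le K\max(m,m^2).$$
*The expected number of calls made by the tree is at most $Cd\log(2K)\,R(g)\sum_{k=0}^{K-1}m^{k/K}$.*

The appropriate depth is close to $\log_2(1/P_g)$, and it can be found without prior information.

**Algorithm 1.** For $K=1,2,\dots$, grow $\lceil50K/\varepsilon^2\rceil$ independent trees of depth $K$, and let $\widehat m_K$ be the average of $|G_K|$ over these trees. Stop at the first $K$ with $\widehat m_K\ge1$, and return $\widehat P=2^{-K}\widehat m_K$.

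**Theorem 2.** *Under Assumption 1, let $g$ be a model with $P_g\ge p$. With probability at least $3/4$, Algorithm 1 stops after at most*
$$C\varepsilon^{-2}d\,(L\log L)^2\,R(g)$$
*calls and returns $\widehat P$ with $|\widehat P-P_g|\le\varepsilon P_g$.*

The algorithm knows neither $p$ nor $R(g)$. It is therefore automatically cheaper on models for which $R(g)$ is small.

## 5. Application: explicit costs

### 5.1. Continuous inputs

Let $I(x)=x-1-\log x$, let $\tau>1$ be the solution of $I(\tau)=L/d$, and put
$$M_d(p)=\Big(\frac{\tau}{1+\log\tau}\Big)^d.$$

**Corollary 1.** (1) *For every product law, $M(\nu,p)\le M_d(p)$. Equality holds if all the $F_i$ are continuous.*

(2) *If all the $F_i$ are continuous, then for every $d\ge1$,*
$$cL^{-8}M_d(p)\le N(\nu,p,\varepsilon)\le C\varepsilon^{-2}L^6M_d(p).$$

(3) *As $d/L\to0$, one has $M_d(p)^{1/d}\sim\dfrac{L/d}{\log(L/d)}$. As $d/L\to\infty$,*
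$$M_d(p)=\frac1p\exp\Big(-(1+o(1))\sqrt{2L^3/d}\Big).$$

In the setting of [11], the cost is thus known up to a fixed power of $\log(1/p)$, simultaneously in all dimensions. If $\varepsilon$ is fixed, $p\to0$ and $d/L\to\alpha\in(0,\infty)$, then
$$N(\nu,p,\varepsilon)=p^{-\gamma(\alpha)+o(1)},\qquad\gamma(\alpha)=\alpha\log\frac{\tau}{1+\log\tau},\qquad I(\tau)=\frac1\alpha .$$
Table 1 shows how the benefit of monotonicity fades as the dimension grows.

| $\alpha=d/\log(1/p)$ | 0.1 | 0.5 | 1 | 2 | 10 | 100 |
|---|---|---|---|---|---|---|
| $\gamma(\alpha)$ | 0.13 | 0.29 | 0.38 | 0.48 | 0.68 | 0.87 |

TABLE 1: Optimal cost exponent for continuous inputs, rounded to two decimals. Crude Monte Carlo has exponent 1.

### 5.2. Highly reliable components

For discrete inputs, the dimension alone can be a poor guide to the cost. Consider a system whose component $i$ is down ($X_i=0$) with probability $\rho_i\in(0,1)$, and up ($X_i=1$) otherwise.

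**Corollary 2.** (1) *For every $s\in[0,1]$, $M(\nu,p)\le p^{-s}\prod_{i=1}^d(1+\rho_i^s)$. In particular, $M(\nu,p)\le e\,p^{-s}$ if $\sum_i\rho_i^s\le1$.*

(2) *Fix $\varepsilon$ and $\sigma>1$, and let $\rho_i=d^{-\sigma}$ for all $i$. If $d\to\infty$, $L/\log d\to\infty$ and $\log L/\log d\to0$, then $N(\nu,p,\varepsilon)=p^{-1/\sigma+o(1)}$.*

For the values of $d$ and $p$ in (2), continuous inputs would require $p^{-1+o(1)}$ calls.

## 6. Discussion

Theorem 1 provides a benchmark for every method whose guarantee rests on monotonicity alone. This includes sampling in the non-dominated set, importance sampling guided by a classifier, and subset simulation. At fixed accuracy, none of them can improve on the worst-case cost of Algorithm 1 by more than a polynomial in $d$ and $\log(1/p)$.

The result has three limitations. First, the polynomial factors have not been optimized. They matter in small dimension, where $M(\nu,p)$ is itself at most polylogarithmic in $1/p$, and at moderate values of $p$. Second, the factor $\varepsilon^{-2}$ is not claimed to be optimal, and faster rates are known in fixed dimension [16]. The sharp joint dependence on $d$, $p$ and $\varepsilon$ is not determined here. Third, the least favourable models take only two values. Quantitative smoothness of $g$, or the convexity assumed in [11, Section 5], may lower the cost.

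## 7. Proofs

We write $\Phi(\mathbf x)=\prod_i\varphi_{i,t}(x_i)$, $\|\Phi\|_r=\|\Phi\|_{L^r(\nu)}$ and $\beta=1-r(1-t)$. As $r$ increases from $1$ to $1/(1-t)$, $\beta$ decreases from $t$ to $0$, and
$$D(t,r)=p^{-\beta/r}\|\Phi\|_r .\tag{2}$$

**Proof of Proposition 1.** For $t=1$ the ratio defining $R(g)$ equals $1$. For $t<1$ and $1\le r\le1/(1-t)$, Hölder's inequality gives
$$\nu^{(t)}(g\le0)\le P_g^{\,1-1/r}\|\Phi\|_r=P_g^{\,t}\,P_g^{-\beta/r}\|\Phi\|_r\le P_g^{\,t}\,D(t,r).$$
Take the infimum over $r$, then the supremum over $t$. □

The lower bound in Theorem 1 uses the following lemma.

**Lemma 1.** *Let $v\ge p$, let $B$ be a lower set with $\nu(B)\le v/20$, and let $H$ be a random box with $v\le\nu(H)\le1.05\,v$. If $\mathbb P(\mathbf x\in H)\le\eta$ for all $\mathbf x\notin B$, then $N(\nu,p,\varepsilon)\ge1/(24\eta)$.*

**Proof of Lemma 1.** Fix one realization $H_0$ of $H$, and put $A_0=B\cup H_0$ and $A_1=A_0\cup H$. Both are lower sets of measure at least $p$, and $\nu(A_0)\le1.1\,v$.

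By Fubini's theorem, $\mathbb E\,\nu((H\cap H_0)\setminus B)\le1.05\,v\eta$. By Markov's inequality, outside an event of probability at most $11\eta$,
$$\nu(A_1)\ge\nu(H_0)+\nu(H)-\nu(H\cap H_0)\ge2v-\frac v{20}-\frac v{10}=1.85\,v .$$

Consider an algorithm as in Definition 2, making at most $n$ calls. Note that $\frac54\times1.1<1.38<\frac34\times1.85$. The event $\{\widehat P\le1.38\,v\}$ thus has probability at least $3/4$ for the model $1-\mathbf 1_{A_0}$. It has probability at most $1/4+11\eta$ for the random model $1-\mathbf 1_{A_1}$.

Run the algorithm on both models with the same auxiliary randomness, independent of $H$. The points called in the first run are independent of $H$. The two runs coincide unless one of these points lies in $H\setminus B$, which has probability at most $n\eta$. Hence $(n+11)\eta\ge1/2$, and the lemma follows from $n+11\le12n$. □

**Proof of Theorem 1.** For the upper bound, apply Theorem 2 and Proposition 1, and interrupt Algorithm 1 when the stated budget is exhausted.

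For the lower bound, fix $t\in(0,1)$. If $t\le1/L$, then $D(t,1)\le e\le eN(\nu,p,\varepsilon)$. If $t>1/L$, Proposition 2 and Lemma 1 give an admissible $r$ with $D(t,r)\le Cd^2L^2N(\nu,p,\varepsilon)$. In both cases $\inf_rD(t,r)\le Cd^2L^2N(\nu,p,\varepsilon)$. Take the supremum over $t$. □

**Proof of Proposition 2.** Write $\varphi_i=\varphi_{i,t}$. Let $r_*>1$ be the value of $r$ for which $\beta=1/L$. We consider $r\in(1,r_*]$, so that $\beta\ge1/L$. By (1), Jensen's inequality and the monotonicity of $u^{t-1}$, every Borel set $E$ with $\nu_i(E)\le\delta\le1$ satisfies
$$\int_E\varphi_i^r\,d\nu_i\le\int_0^\delta(tu^{t-1})^r\,du\le\frac{\delta^\beta}{\beta}\le L\delta^\beta.\tag{3}$$
In particular $1\le\|\varphi_i\|_r^r\le L$.

*Step 1: a random box.* For $z>0$ put $w_i(z)=\nu_i(\varphi_i>z)$. Since $\{\varphi_i>z\}$ is a lower subset of $\mathbb R$, we have $w_i(z)^t=\nu_i^{(t)}(\varphi_i>z)$. Consequently,
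$$\int_0^\infty(r-1)z^{r-2}w_i(z)^t\,dz=\int\varphi_i^{r-1}\,d\nu_i^{(t)}=\|\varphi_i\|_r^r .$$
Let $Z_1,\dots,Z_d$ be independent, where $Z_i$ has density $(r-1)z^{r-2}w_i(z)^t/\|\varphi_i\|_r^r$. Set
$$H=\prod_{i=1}^d\{\varphi_i>Z_i\}.$$
Then $\nu(H)=\prod_iw_i(Z_i)$, which is almost surely positive. For every $\mathbf x\in\mathbb R^d$,
$$\mathbb E\big[\nu(H)^{-t}\mathbf 1_{\{\mathbf x\in H\}}\big]\le\prod_{i=1}^d\frac1{\|\varphi_i\|_r^r}\int_0^{\varphi_i(x_i)}(r-1)z^{r-2}\,dz=\frac{\Phi(\mathbf x)^{r-1}}{\|\Phi\|_r^r}.\tag{4}$$

*Step 2: no side is too short.* Put $\delta=(8dL)^{-1/\beta}$. Let $E_i$ be the union of the nested sets $\{\varphi_i>z\}$ over those $z$ for which $w_i(z)\le\delta$. Then $\nu_i(E_i)\le\delta$, and (3) gives
$$\mathbb P(w_i(Z_i)\le\delta)\le\int_0^\infty(r-1)z^{r-2}\,\nu_i^{(t)}\big(E_i\cap\{\varphi_i>z\}\big)\,dz=\int_{E_i}\varphi_i^r\,d\nu_i\le\frac1{8d}.\tag{5}$$

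*Step 3: choice of $r$.* We show that, for some $r\in(1,r_*]$,
$$\mathbb P\big(p\le\nu(H)\le p/\delta\big)\ge\frac1{8d}.\tag{6}$$
Let $\pi(r)=\mathbb P(\nu(H)\ge p)$. By dominated convergence, $\|\varphi_i\|_r^r$ is continuous on $[1,r_*]$. By Scheffé's lemma, the law of $(Z_1,\dots,Z_d)$ is then continuous in total variation for $r\in(1,r_*]$. The map from $(Z_1,\dots,Z_d)$ to $H$ does not depend on $r$, so $\pi$ is continuous.

Since $\varphi_i\ge t$, we have $\mathbb P(Z_i<t)=t^{r-1}/\|\varphi_i\|_r^r$, which tends to $1$ as $r\downarrow1$. When all $Z_i<t$, the box $H$ is $\mathbb R^d$. Hence $\pi(r)\to1$ as $r\downarrow1$.

If $\pi(r_*)\ge1/2$, take $r=r_*$. Then $p/\delta=p(8dL)^L\ge1$, and (6) holds.

Otherwise choose $r$ with $\pi(r)=1/2$. Let $(Z_i')$ be an independent copy of $(Z_i)$. For $0\le j\le d$, let $H^j$ be the box built from $Z'_1,\dots,Z'_j,Z_{j+1},\dots,Z_d$. Each $H^j$ has the law of $H$. By (5), with probability at least $1/4-1/8$,
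$$\nu(H^0)\ge p>\nu(H^d)\quad\text{and}\quad w_i(Z_i')>\delta\ \text{ for all } i.$$
On this event $\nu(H^{j+1})\ge\delta\,\nu(H^j)$ for all $j<d$. The last index $j$ with $\nu(H^j)\ge p$ therefore satisfies $j<d$ and $\nu(H^j)\le p/\delta$. A union bound over $j$ proves (6).

*Step 4: conclusion.* The interval $[p,1]$ is covered by at most $21L$ intervals $[v,1.05\,v)$ with $v=1.05^jp$, $j\ge0$. By (6), one of them satisfies
$$p\le v\le\min(1,p/\delta),\qquad\mathbb P\big(v\le\nu(H)<1.05\,v\big)\ge\frac1{168\,dL}.\tag{7}$$
Define
$$B=\big\{\mathbf x:\ \Phi(\mathbf x)>(20/v)^{1/r}\|\Phi\|_r\big\}.$$
This is a lower set, and $\nu(B)\le v/20$ by Markov's inequality. For $\mathbf x\notin B$, (4) gives
$$\mathbb P\big(\mathbf x\in H,\ \nu(H)<1.05\,v\big)\le\frac{(1.05\,v)^t(20/v)^{1-1/r}}{\|\Phi\|_r}\le\frac{21\,v^{\beta/r}}{\|\Phi\|_r}\le\frac{168\,dL}{D(t,r)}.$$
The last inequality uses (2) and $(v/p)^{\beta/r}\le\delta^{-\beta/r}\le8dL$. Conditioning $H$ on the event in (7) gives the proposition, with $C=168^2$. □

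**Proof of Proposition 3.** Put $h_d=\mathbf 1_Ah$ and $h_{i-1}=T_ih_i$ for $i=d,\dots,1$. All these functions vanish outside $A$, and $h_0=Sh$.

Fix all coordinates but the $i$-th, and let $J$ be the corresponding section of $A$. If $J$ is empty, $h_{i-1}$ and $h_i$ vanish on this line. Otherwise $J$ has a right endpoint $a>0$, and on this line
$$h_{i-1}=\mathbf 1_J\,a^{-t}\int_Jh_i\,d\lambda_s,\qquad\lambda_t(J)=a^t,\qquad\lambda_s(J)=a^s.\tag{8}$$

**(1).** By (8), $\int h_{i-1}\,\lambda_t(du_i)=\int h_i\,\lambda_s(du_i)$ on every line. The integral of $h_i$ against $\lambda_s^{\otimes i}\otimes\lambda_t^{\otimes(d-i)}$ is therefore independent of $i$. Compare $i=0$ and $i=d$.

**(2).** By (8) and Hölder's inequality, on every line with a nonempty section,
$$\|h_{i-1}\|_{L^q(\lambda_t)}=a^{-t(1-1/q)}\Big|\int_Jh_i\,d\lambda_s\Big|\le a^{-t(1-1/q)+s(1-1/r)}\|h_i\|_{L^r(\lambda_s)}=\|h_i\|_{L^r(\lambda_s)}.\tag{9}$$
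On the other lines both norms are zero. In what follows, $L^q$ norms are taken with respect to products of $\lambda_t$, and $L^r$ norms with respect to products of $\lambda_s$. Define
$$n_i=\Big\|\,\|h_i\|_{L^q(u_{i+1},\dots,u_d)}\Big\|_{L^r(u_1,\dots,u_i)}.$$
Fix $u_1,\dots,u_{i-1}$. Apply (9), and then Minkowski's integral inequality, which is valid because $q\ge r$:
$$\|h_{i-1}\|_{L^q(u_i,\dots,u_d)}\le\Big\|\,\|h_i\|_{L^r(u_i)}\Big\|_{L^q(u_{i+1},\dots,u_d)}\le\Big\|\,\|h_i\|_{L^q(u_{i+1},\dots,u_d)}\Big\|_{L^r(u_i)}.$$
Taking the $L^r$ norm in $u_1,\dots,u_{i-1}$ gives $n_{i-1}\le n_i$. Hence
$$\|Sh\|_{L^q(\mu_t)}=n_0\le n_d\le\|h\|_{L^r(\mu_s)}.$$

**(3).** Consider one move, with section $J$ and endpoint $a$. The killing test takes one call. If the particle survives, find the least integer $j\ge1$ with $2^{-j}\in J$, by doubling $j$ and then bisecting. This takes at most $C(1+\log j)$ calls. We have $(0,2^{-j}]\subset J\subset(0,2^{1-j})$, so $j\le1+\log_2(1/a)$.

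Next draw $2^{1-j}Y$, with $Y\sim\lambda_s$, until the result lies in $J$. The proposal is $\lambda_s$ conditioned on $(0,2^{1-j})$, so the accepted value has the required law. Each attempt succeeds with probability at least $2^{-s}\ge1/2$.

Write $a=2^{-Kz}$ with $z\ge0$. The particle survives with probability $2^{-z}$, so the expected cost of the move is at most
$$1+C\,2^{-z}\big(1+\log(1+Kz)\big)\le C\log(2K).$$
A sweep has at most $d$ moves. □

**Proof of Proposition 4.** Let $S_k$ be the operator of the sweep from $t_{k-1}$ to $t_k$. By induction and Proposition 3(1), every bounded Borel function $f$ satisfies
$$\mathbb E\sum_{\mathbf u\in G_k}f(\mathbf u)=2^k\mu_{t_k}(\mathbf 1_Af).\tag{10}$$
Thus $\mathbb E|G_K|=m$, and $\mathbb E|G_k|\le2^kR(g)P_g^{\,k/K}=R(g)m^{k/K}$. A tree makes two initial calls and $2\sum_{k=1}^{K-1}|G_k|$ sweeps. Since $R(g)\ge1$, the bound on its cost follows from Proposition 3(3).

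For the variance, put $f_K=\mathbf 1_A$ and $f_{k-1}=S_kf_k$ for $k=K,\dots,2$. Define
$$Y_0=P_g,\qquad Y_k=2^{-k}\sum_{\mathbf u\in G_k}f_k(\mathbf u)\quad(1\le k\le K).$$
Since $\mu_{t_1}(f_1)=P_g$, this is a martingale, and $Y_K=2^{-K}|G_K|$. Given the previous generations, $2^kY_k$ is a sum of independent terms, one for each copy (or initial draw), a discarded particle contributing zero. Bounding each variance by a second moment and using (10) gives
$$\mathbb E(Y_k-Y_{k-1})^2\le4^{-k}\,\mathbb E\sum_{\mathbf u\in G_k}f_k(\mathbf u)^2=2^{-k}\|f_k\|^2_{L^2(\mu_{t_k})}.$$

Fix $k$. For $k\le j\le K$, define $r_j$ by $1-1/r_j=k/(2j)$. Then $r_k=2$, the $r_j$ decrease, and $t_j(1-1/r_j)$ does not depend on $j$. Repeated use of Proposition 3(2) yields
$$\|f_k\|_{L^2(\mu_{t_k})}\le\|\mathbf 1_A\|_{L^{r_K}(\mu_1)}=P_g^{\,1-k/(2K)}.$$
By orthogonality of the martingale increments,
$$\operatorname{Var}|G_K|\le4^K\sum_{k=1}^K2^{-k}P_g^{\,2-k/K}=\sum_{k=1}^Km^{2-k/K}.\qquad\square$$

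**Proof of Theorem 2.** Let $m_K=2^KP_g$, and let $K_*$ be the least $K$ with $m_K\ge2$. Then $m_{K_*}<4$ and $1\le K_*\le CL$. For the analysis, run all the stages $K\le K_*$, whether or not the algorithm has stopped. By Proposition 4,
$$\operatorname{Var}\widehat m_K\le\frac{\varepsilon^2}{50}\max(m_K,m_K^2).$$

If $m_K\le1/2$, Chebyshev's inequality gives $\mathbb P(\widehat m_K\ge1)\le4\varepsilon^2m_K/50$. These bounds sum to at most $1/200$. At most three values of $K$ have $1/2<m_K<4$, and for each of them
$$\mathbb P(|\widehat m_K-m_K|>\varepsilon m_K)\le2/50.$$
With probability at least $7/8$, none of these events occurs. In that case $\widehat m_{K_*}\ge3/2$. The algorithm then stops at some $K\le K_*$ with $m_K>1/2$, and its output has the required accuracy.

For $K=K_*-j$ with $0\le j<K_*$, we have $m_K<2^{2-j}$, and so
$$\sum_{k=0}^{K-1}m_K^{k/K}\le4\sum_{k=0}^{K-1}2^{-jk/K}\le\frac{CK_*}{j+1}.$$
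Each stage uses at most $C\varepsilon^{-2}K_*$ trees. By Proposition 4, the stages $K\le K_*$ together make at most $C\varepsilon^{-2}dK_*^2\log^2(2K_*)R(g)$ calls on average. By Markov's inequality, eight times this number is exceeded with probability at most $1/8$. □

**Proof of Corollary 1.** Put $\ell=L/d$ and $b=1+\log\tau$. Then $1<b<\tau$ and $\tau-b=\ell$.

**(1).** By (1) and Jensen's inequality, $\|\varphi_{i,t}\|_r\le t\beta^{-1/r}$, with equality if $F_i$ is continuous. The right side is infinite when $\beta=0$. It thus suffices to treat continuous marginals. Using (2) and $1/r=(1-t)/(1-\beta)$, for $0<\beta\le t$,
$$\frac1d\log D(t,r)=\log t+(1-t)\frac{\ell\beta-\log\beta}{1-\beta}=\log t+(1-t)\Big(b+\frac{I(\tau\beta)}{1-\beta}\Big).$$
If $t\ge1/\tau$, the infimum is attained at $\beta=1/\tau$ and equals $\log t+(1-t)b$. This expression is largest at $t=1/b$, where it equals $I(b)=\log(\tau/b)$. If $t<1/\tau$, the choice $r=1$ bounds the infimum by $t\ell<\ell/\tau$, and $\ell/\tau$ is the value already obtained at $t=1/\tau$. Hence $M(\nu,p)=(\tau/b)^d$.

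**(2).** We have $L=dI(\tau)$, $\log M_d(p)=dI(b)$ and $I'(x)=1-1/x$. The mean value theorem gives
$$L(1-1/b)\le\log\frac1{pM_d(p)}\le L(1-1/\tau).\tag{11}$$
Moreover $\ell=I(\tau)\ge(\tau-1)^2/(2\tau)\ge(1-1/\tau)^2/2$. Let $d_0=\lceil L^3\rceil$. It follows that
$$e^{-\sqrt2}\le pM_d(p)\le1\qquad\text{for all } d\ge d_0.$$
For $d\le d_0$, the claim follows from Theorem 1. For $d>d_0$, the upper bound is given by crude Monte Carlo. The lower bound follows from the case $d=d_0$, by considering models which depend only on the first $d_0$ inputs.

**(3).** As $\ell\to\infty$, $\tau\sim\ell$ and $b\sim\log\ell$. As $\ell\to0$, both $\tau-1$ and $b-1$ are equivalent to $\sqrt{2\ell}$, and (11) gives the result. □

**Proof of Corollary 2.** **(1).** Here $\varphi_{i,t}(0)=\rho_i^{t-1}$ and $\varphi_{i,t}(1)\le1$, so $\|\varphi_{i,t}\|_r^r\le1+\rho_i^\beta$. If $t\le s$, use $D(t,1)\le p^{-s}$. If $t>s$, choose $r$ so that $\beta=s$. Then (2) gives
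$$D(t,r)\le\Big(p^{-s}\prod_i(1+\rho_i^s)\Big)^{1/r}\le p^{-s}\prod_i(1+\rho_i^s).$$

**(2).** The polynomial factors in Theorem 1 are $p^{o(1)}$, and part (1) gives $M(\nu,p)\le e\,p^{-1/\sigma}$. By Proposition 1, it remains to find a model with $P_g\ge p$ and $R(g)\ge p^{-1/\sigma+o(1)}$.

Let $j=\lfloor L/\log(4Ld^{\sigma-1})\rfloor$. Then $j\sim L/((\sigma-1)\log d)$, and eventually $1\le j\le L\le d$. Choose $j$ disjoint groups of $k=\lfloor d/j\rfloor\ge d/(2j)$ components. Let the system fail when every group contains a component which is down. For $x\ge0$ with $kx\le1$, one has $kx/2\le1-(1-x)^k\le kx$. Therefore
$$p\le\Big(\frac{d^{1-\sigma}}{4j}\Big)^j\le P_g\le d^{(1-\sigma)j}=p^{1-o(1)}.$$
Under $\nu^{(1/\sigma)}$ each component is down with probability $1/d$. Hence $\nu^{(1/\sigma)}(g\le0)\ge(4j)^{-j}=p^{o(1)}$, which gives $R(g)\ge p^{-1/\sigma+o(1)}$. □
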